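# A Sharp Query-Size Threshold for Near-Optimal Robust Gromov-Wasserstein Plans on Uniformly Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Gromov-Wasserstein (RGW), introduced by Kong, Li, Tang and So, aligns a query graph with part of a larger graph by reweighting nodes within Kullback-Leibler balls. They asked whether the transport plan can be recovered from this model. We study the question when the target is $G(n,1/2)$, the query is a random induced subgraph on $k$ nodes with $k\to\infty$ and $k=o(n)$, and the parameters of RGW are fixed. We show that RGW converges to the minimum of an explicit function of three variables, which determines a constant $f_\star\in[0,1)$. If $f_\star k\ge(2+\varepsilon)\log_2n$, then with high probability every nearly optimal plan can be rounded to the exact alignment. If $f_\star k\le(2-\varepsilon)\log_2n$, some nearly optimal plan misses the alignment, and the RGW value has the same limit as for an unrelated query. In this sense, no fixed tuning reaches the information-theoretic threshold $2\log_2n$. With the recommended default parameters on both graphs, every minimizer has vanishing overlap with the true plan throughout our range of $k$. Setting the query radius to zero gives exact recovery from $11.1\log_2n$ nodes.

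## 1 Introduction

The Gromov-Wasserstein (GW) distance [14] compares two spaces through their internal pairwise relations, and its optimal plan serves as an alignment. In subgraph alignment, the target nodes outside the hidden copy of the query are outliers, and hard marginal constraints force the plan to cover them. Partial GW [5], unbalanced GW [15] and semi-relaxed GW [19] weaken these constraints in different ways.

Kong, Li, Tang and So [11] proposed RGW, which also optimizes both marginals over Kullback-Leibler (KL) balls. They bounded its value under Huber contamination and reported strong results for queries containing 20% to 50% of the target. They left recovery of the plan open. Their bound involves the KL divergence between the clean and outlier distributions, which is infinite in subgraph alignment.

Other robustness guarantees for GW-type problems also concern the value [7, 17]. In particular, Gong, Nietert and Goldfeld [10] prove minimax optimality of partial GW and explicitly set the plan aside. On the graph side, the limits of recovery by arbitrary estimators are well studied. For an induced subgraph of $G(n,1/2)$, the threshold is $2\log_2n$ nodes to first order; see Chatterjee and Diaconis [6] and Shiu, Cheng and Wang [16]. Sparse graphs are treated in [13] and corrupted nodes in [2]. These results do not say what a GW relaxation recovers.

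In this work, we determine how small the query can be for RGW. A ball $d_{\rm KL}(\nu,\beta)\le\rho$ lets $\beta$ place mass $1-e^{-\rho}$ anywhere, a feature familiar from distributionally robust optimization [18]. RGW can therefore put constant mass on a very small subgraph. Two effects limit this advantage. First, mass that is free on both sides is best spent on a single pair of nodes, whether or not that pair is correct. Second, the remaining free mass suffices to match only a fraction $f_\star$ of the query, so a spurious copy of that fraction does as well as the truth.

**Our Contributions** For $G(n,1/2)$, fixed parameters and $1\ll k\ll n$, we prove the following.

- We compute the limit of RGW and the largest overlap that a nearly optimal plan can have with the true plan.
- We show that $f_\star k=2\log_2n$ is the sharp threshold for all nearly optimal plans to reveal the alignment. It is also the threshold for a constant gap between the values of related and unrelated pairs.
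- Above the threshold, we round any nearly optimal plan to the exact alignment in $O(k^2n)$ operations.
- We show that the default tuning of [11], applied to both graphs, gives vanishing overlap, and that changing one parameter reduces the required query size to logarithmic.

## 2 Problem Formulation

This section defines the model and then states the main results.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. A nonnegative matrix $\pi$ has total mass $|\pi|$, row sums $\pi_1$ and column sums $\pi_2$. As in the appendix of [11],
$$d_{\rm KL}(p,q)=\sum_i\big(p_i\log(p_i/q_i)-p_i+q_i\big).$$
The divergence between Bernoulli laws is $\mathrm{kl}(u,v)$, and $\psi(m)=m\log m-m+1$. We abbreviate "with probability $1-o(1)$" to w.h.p.

### 2.1 Robust Gromov-Wasserstein for Subgraph Alignment

**Definition 2.1 (Graph models).** The target $\bar D$ is the adjacency matrix of $G(n,1/2)$. In the *planted model*, $\phi:[k]\to[n]$ is an independent uniform injection with image $S$, and the query is $D_{ii'}=\bar D_{\phi(i)\phi(i')}$. In the *independent model*, $D$ is the adjacency matrix of an independent $G(k,1/2)$.

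Throughout, $k\to\infty$ and $k/n\to0$. The model is planted unless stated otherwise. Put
$$\mathcal E(\sigma,\sigma')=\sum_{i,j,i',j'}(D_{ii'}-\bar D_{jj'})^2\sigma_{ij}\sigma'_{i'j'},\qquad \mathcal E(\sigma)=\mathcal E(\sigma,\sigma).$$

**Definition 2.2 (RGW [11]).** Fix $\rho_1,\rho_2\in[0,\infty)$ and $\tau_1,\tau_2\in(0,\infty]$. Let $\mu,\nu$ be uniform on $[k],[n]$. Then $\mathrm{RGW}$ is the minimum of
$$F(\pi,\alpha,\beta)=\mathcal E(\pi)+\tau_1d_{\rm KL}(\pi_1,\alpha)+\tau_2d_{\rm KL}(\pi_2,\beta)$$
over $\pi\ge0$ and probability vectors with $d_{\rm KL}(\mu,\alpha)\le\rho_1$ and $d_{\rm KL}(\nu,\beta)\le\rho_2$.

We use $\infty\cdot0=0$, so an infinite penalty is a hard constraint. A plan is *$\delta$-optimal* if $F(\pi,\alpha,\beta)\le\mathrm{RGW}+\delta$ for some feasible $\alpha,\beta$.

The true plan puts mass $1/k$ on each pair $(i,\phi(i))$. We measure recovery by the *overlap*
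$$\mathrm{ov}(\pi)=\sum_{i=1}^k\min\Big\{\frac{\pi_{i\phi(i)}}{|\pi|},\frac1k\Big\},$$
with $\mathrm{ov}(0)=0$. This is one minus the total variation distance between the normalized plan and the true plan.

### 2.2 Recovery Guarantees and Lower Bounds

Only three features of a plan matter in the limit. They are its mass $m$, and the fractions $u_1,u_2$ of its two marginals that remain spread over the whole graph. For $m>0$ and $u_1,u_2\in[0,1]$, define
$$c(u_1,u_2)=\tfrac12u_2^2+u_2(u_1-u_2)_+,\qquad J_\rho(u)=\min_{e^{-\rho}\le v\le1}\mathrm{kl}(u,v),$$
$$\Phi(m,u_1,u_2)=m^2c(u_1,u_2)+\sum_{\ell=1}^2\tau_\ell\big[\psi(m)+mJ_{\rho_\ell}(u_\ell)\big].$$

**Proposition 2.3.** The function $\Phi$ attains its minimum $V$ on a compact set $\mathcal M$, and $0<V<\tau_1+\tau_2$. Every minimizer has $u_1>0$ and $0<u_2\le e^{-\rho_2}$. If $u_1>u_2$, then also $u_1\le e^{-\rho_1}$.

We may therefore define three constants in $[0,1)$:
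$$f_\star=\min_{\mathcal M}\Big(1-\frac{u_2}{u_1}\Big)_+,\qquad \omega_-=\min_{\mathcal M}(u_1-u_2)_+,\qquad \omega_+=\max_{\mathcal M}(u_1-u_2)_+.$$

**Theorem 2.4 (Limit and maximal overlap).** We have $\mathrm{RGW}\to V$ in probability. For every $\eta>0$ there is $\delta>0$ such that w.h.p. every $\delta$-optimal plan has overlap at most $\omega_++\eta$. W.h.p., some $o(1)$-optimal plan has overlap at least $\omega_+-o(1)$.

**Theorem 2.5 (Sharp threshold).**

(a) Suppose $\limsup f_\star k/\log_2n<2$. Then w.h.p. some $o(1)$-optimal plan has overlap at most $k/n$. In the independent model, $\mathrm{RGW}\to V$ in probability as well.

(b) Suppose $\liminf f_\star k/\log_2n>2$. Then $\omega_->0$. For every $\eta>0$ there is $\delta>0$ such that w.h.p. every $\delta$-optimal plan has overlap at least $\omega_--\eta$. In the independent model, $\mathrm{RGW}\ge V+\delta$ w.h.p.

The proofs are in Appendix B. Since $f_\star<1$, every fixed tuning has a range of query sizes above $2\log_2n$ in which part (a) applies.

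**Remark 2.6.** Balanced GW, and partial GW with a fixed transported mass, have overlap $O(k/n)$. Unbalanced GW with fixed penalties also has vanishing overlap. Indeed, its target penalty at a plan $m\gamma$ with $|\gamma|=1$ is $\tau_2[\psi(m^2)+2m^2d_{\rm KL}(\gamma_2,\nu)]$. Comparison with a small multiple of $\mu\nu^\top$ bounds $m$ away from zero at a minimizer. Hence $d_{\rm KL}(\gamma_2,\nu)=O(1)$, which forces $\gamma_2(S)\to0$. Theorem 2.5(b) thus separates RGW from these three models.

## 3 Proposed Rounding Algorithm

Since $\omega_+<1$, the RGW plan never converges to the true plan. We complete it by neighborhood comparison, as in seeded graph matching [12]. Breaking ties arbitrarily, compute
$$\phi_0(i)=\arg\max_j\pi_{ij},\qquad w_i=\min\{1,\;k\pi_{i\phi_0(i)}/|\pi|\},$$
$$\phi_1(i)=\arg\min_j\sum_{i'}w_{i'}\big(D_{ii'}-\bar D_{j\phi_0(i')}\big)^2,$$
$$\phi_2(i)=\arg\min_j\sum_{i'}\big(D_{ii'}-\bar D_{j\phi_1(i')}\big)^2.$$
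This takes $O(k^2n)$ operations.

**Theorem 3.1 (Exact recovery).** If $\liminf f_\star k/\log_2n>2$, there is $\delta>0$ such that w.h.p. $\phi_2=\phi$ for every $\delta$-optimal plan.

The proof is in Appendix C.

**Remark 3.2.** In this regime an independent query w.h.p. has no induced copy, because $n^k2^{-k(k-1)/2}\to0$. Finding a $\delta$-optimal plan therefore suffices to distinguish the two models. That task is conjectured to be hard for small queries [1], with low-degree evidence up to $k=n^{1-\Omega(1)}$ [4]. At any size in this regime where the conjecture holds, the critical-point guarantee of [11] cannot be upgraded to additive accuracy $\delta$ in polynomial time.

## 4 Selection of Hyperparameters

We now evaluate the constants in the main cases. The proof is in Appendix D.

**Proposition 4.1.**

(i) If $\tau_1=\tau_2=\infty$, then $f_\star=(1-e^{\rho_1-\rho_2})_+$ and $\omega_\pm=(e^{-\rho_1}-e^{-\rho_2})_+$.

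(ii) If $\rho_1=0$, then $f_\star\ge1-e^{-\rho_2}$ for all penalties.

(iii) Let $\rho_1=\rho_2=\rho>0$ and $\tau_1=\tau_2=\tau$. If $\tau\ge\frac29\sqrt{1-e^{-\rho}}$, then $f_\star=\omega_+=0$. If $\tau$ is small enough in terms of $\rho$, then $f_\star>0$.

For hard constraints with $\rho_2>\rho_1$, the threshold is therefore
$$k=\frac{2\log_2n}{1-e^{-(\rho_2-\rho_1)}}.$$
For hard constraints with $\rho_1\ge\rho_2$, no sublinear query size gives positive limiting overlap. By (ii), the threshold approaches $2\log_2n$ when $\rho_1=0$ and $\rho_2$ is large.

The default recommended in [11] is $\rho=0.2$ and $\tau=0.1$. Since $\frac29\sqrt{1-e^{-0.2}}<0.095$ and $2/(1-e^{-0.2})<11.04$, we obtain the following.

**Corollary 4.2.** Let $\tau_1=\tau_2=0.1$ and $\rho_2=0.2$, with $k\to\infty$ and $k=o(n)$.

- If $\rho_1=0.2$, then w.h.p. every minimizer has overlap $o(1)$, and RGW has the same limit in both models.
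- If $\rho_1=0$ and $k\ge11.1\log_2n$, then w.h.p. every minimizer rounds to $\phi$.

## 5 Conclusion

We determined the smallest sublinear query that all nearly optimal RGW plans reveal in $G(n,1/2)$, for every fixed tuning. The ball around the target marginal makes logarithmic queries recoverable, and a ball around the clean query marginal can cancel this gain.

Two questions remain within this model. When $\omega_+>0$ and $k$ is below the threshold, true and spurious plans tie up to $o(1)$, and we do not determine which one the exact minimizer selects. Also, vanishing overlap concerns transported mass, and does not exclude information in the very small entries of an exact minimizer. Other edge densities, edge noise, and the linear-size queries used in the experiments of [11] are outside our theorems.

## A Organization of the Appendix

- Appendix B proves Theorems 2.4 and 2.5.
- Appendix C proves Theorem 3.1.
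- Appendix D proves Propositions 2.3 and 4.1. It does not depend on the other appendices.

## B Proof of the Guarantees in Section 2.2

### B.1 Typical Instances

Let $A_{ii'}=1-2D_{ii'}$ and $B_{jj'}=1-2\bar D_{jj'}$. Set
$$r=\lceil\log^3k\rceil,\qquad \xi=\frac2{\log k}+\frac{k+r}n,\qquad M=\xi^{-1/2}.$$
Then $M\to\infty$, $M\le\sqrt{\log k}$ and $Mk/n\le M\xi\to0$.

A *partial map* is a function $\chi:I\to[n]$ with $I\subseteq[k]$, not necessarily injective. It *violates* $\{i,i'\}\subseteq I$ if $D_{ii'}\ne\bar D_{\chi(i)\chi(i')}$. It is *wrong* at $i$ if $\chi(i)\neq\phi(i)$. In the independent model, every value counts as wrong and $S=\emptyset$.

**Lemma B.1.** In both models the following hold w.h.p.

**(P1)** We have $\|A\|_{\rm op}\le3\sqrt k$. Every target degree is $n/2+O(n^{2/3})$. For every $q\le k$, query node $1$ has $(k-q)/2+O(k^{2/3})$ neighbors in $\{q+1,\dots,k\}$.

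**(P2)** For all $(i_1,j_1),\dots,(i_r,j_r)$ with distinct $j_s$, at most $\xi n$ nodes $j$ satisfy
$$\max_i\Big|\frac1r\sum_{s=1}^rA_{ii_s}B_{jj_s}\Big|>\frac2{\log k}.$$

**(P3)** Fix $\varepsilon\in(0,1)$, and fix $\theta>0$ small enough in terms of $\varepsilon$. Every partial map with $|I|\ge\max\{\varepsilon k,(2+\varepsilon)\log_2n\}$ that is wrong at $\theta k$ or more nodes violates more than $\theta^2k^2$ pairs.

**(P4)** In the planted model with $k\ge2\log_2n$, whenever $j\ne\phi(i)$, at least $k/10$ indices $i'$ have $D_{ii'}\ne\bar D_{j\phi(i')}$.

*Proof.* (P1) follows from Hoeffding's inequality and the norm bound $(2+o(1))\sqrt k$ for random symmetric sign matrices [9].

For (P2), condition on $D$ and $\phi$, and fix the tuple. The signs $B_{jj_s}$ with $j\notin S\cup\{j_1,\dots,j_r\}$ are independent and uniform. By Hoeffding's inequality and a union bound over $i$, each such $j$ satisfies the inequality with probability at most $2/k$. These events are independent. The probability that at least $2n/\log k$ of them occur is at most
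$$2^n(2/k)^{2n/\log k}\le e^{-n}$$
for large $k$. There are at most $(kn)^r=e^{o(n)}$ tuples, which proves (P2).

For (P3), we adapt the cycle decomposition used for permutations in [8]. In the planted model, identify $i$ with $\phi(i)$. In the independent model, regard the two node sets as disjoint. Fix $\chi$ and put $N=|I|$. Suppose it has $g_0$ wrong values outside $S$ and $g_1$ wrong values in $S$.

Form a directed graph whose vertices are the unordered pairs of distinct nodes, each carrying its edge sign. Add one vertex $*$ with sign $1$. For every $\{i,i'\}\subseteq I$ containing a wrong node, draw an arc to $\{\chi(i),\chi(i')\}$, or to $*$ if the images coincide. The pair is violated exactly when the signs at the ends of its arc differ.

There are at least $(g_0+g_1)(N-1)/2$ arcs. At least $g_0(N-1)/2$ of them start at a pair with an image outside $S$, and these lie on no cycle. Out-degrees are at most one, so the cycles are disjoint. Loops come from transpositions, so there are at most $N/2$ of them. Deleting one arc from each cycle leaves a forest with
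$$R\ge\frac{(2g_0+g_1)N}4-2k$$
arcs. The sign products along the arcs of this forest are independent and uniform. Hence $\chi$ violates at most $\theta^2k^2$ pairs with probability at most $2^{-R+H(\theta^2)k^2}$, where $H$ is the binary entropy in bits.

There are at most $(k+2)^k$ ways to specify everything about $\chi$ except its values outside $S$, and then at most $n^{g_0}$ ways to choose those values. The hypothesis gives $N/2-\log_2n\ge\varepsilon N/6$, so
$$g_0\log_2n-R\le-\frac{\varepsilon(g_0+g_1)N}6+2k\le-\frac{\varepsilon^2\theta k^2}6+2k.$$
Since $H(\theta^2)=o(\theta)$ as $\theta\to0$, the union bound tends to zero for every sufficiently small fixed $\theta$.

For (P4), at least $k-2$ of the comparisons are independent fair coins. The failure probability is at most $kn\cdot4\cdot2^{-(1-H(0.1))k}$. This tends to zero because $H(0.1)<0.47$ and $n\le2^{k/2}$. ∎

By a diagonal argument, there are events of probability $1-o(1)$ on which (P1), (P2) and (P4) hold, and on which (P3) holds eventually for each admissible rational pair $(\varepsilon,\theta)$. We call instances in these events *typical*.

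### B.2 Interactions That Cannot Be Aligned

**Lemma B.2.** On typical instances, let $\sigma,\sigma'\ge0$ have mass at most one. Then
$$\mathcal E(\sigma,\sigma')=\tfrac12|\sigma||\sigma'|+o(1),$$
uniformly in each of the following cases.

(i) The column sums of $\sigma$ are at most $M/n$, and those of $\sigma'$ are at most $k^{-1/2}$.

(ii) The row sums of both matrices are at most $M/k$, and $\sigma'$ has at most $\sqrt k$ nonzero columns.

*Proof.* We have $2\mathcal E(\sigma,\sigma')=|\sigma||\sigma'|-\Gamma$, where $\Gamma=\sum A_{ii'}B_{jj'}\sigma_{ij}\sigma'_{i'j'}$.

For (i), we use sampling, as is standard for dense assignment problems [3]. We may assume $|\sigma'|>k^{-1/4}$, since otherwise $|\Gamma|\le k^{-1/4}$. Draw $r$ independent pairs $(i_s,j_s)$ from $\sigma'/|\sigma'|$. The $j_s$ are distinct except with probability at most $r^2k^{-1/4}$. By (P2),
$$|\Gamma|\le\mathbb E\sum_{i,j}\sigma_{ij}\Big|\frac1r\sum_sA_{ii_s}B_{jj_s}\Big|\le r^2k^{-1/4}+\frac2{\log k}+M\xi=o(1).$$

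For (ii), each column of $\sigma B$ is bounded entrywise in absolute value by $\sigma_1$, so it has Euclidean norm at most $\sqrt{M/k}$. Also $\|\sigma'\|_F\le\sqrt{M/k}$. By (P1) and Cauchy-Schwarz over the nonzero columns,
$$|\Gamma|\le3\sqrt k\sqrt{M/k}\sum_{j'}\|\sigma'_{\cdot j'}\|_2\le3Mk^{-1/4}=o(1).\qquad∎$$

### B.3 Construction of Nearly Optimal Plans

For $\pi=m\gamma$ with $|\gamma|=1$, the objective is
$$F=m^2\mathcal E(\gamma)+\tau_1[\psi(m)+m\,d_{\rm KL}(\gamma_1,\alpha)]+\tau_2[\psi(m)+m\,d_{\rm KL}(\gamma_2,\beta)].\tag{1}$$

**Lemma B.3.** Let $(m,u_1,u_2)\in\mathcal M$, $f=(1-u_2/u_1)_+$ and $I=\{1,\dots,\lfloor fk\rfloor\}$. On a typical instance of either model, suppose $\chi$ embeds the query nodes $I\cup\{1\}$ as an induced subgraph of the target. Then some feasible triple has $F\le V+o(1)$.

In the planted model, its overlap is at least $(u_1-u_2)_+-o(1)$ if $\chi$ agrees with $\phi$, and at most $k/n$ if $\chi$ avoids $S$.

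*Proof.* If $u_1<u_2$, raise $u_1$ to $u_2$. This leaves $c$ and $f$ unchanged and does not increase $J_{\rho_1}$. So we may assume $u_1\ge u_2$. Put $u_2'=u_1(1-|I|/k)\in[u_2,u_2+1/k]$.

Since $f<1$, (P1) gives a coupling $\zeta$ of the uniform law on $[k]\setminus I$ and $\nu$ under which $D_{1i}=\bar D_{\chi(1)j}$ with probability $1-o(1)$. With $e_{i,j}$ denoting a matrix unit, define
$$\gamma=(1-u_1)e_{1,\chi(1)}+\frac{u_1}k\sum_{i\in I}e_{i,\chi(i)}+u_2'\zeta.$$
The first two terms have zero cost with themselves and with each other. The first has cost $o(1)$ with the third. Lemma B.2(i) evaluates the remaining interactions, so
$$\mathcal E(\gamma)=\tfrac12u_2^2+u_2(u_1-u_2)+o(1).$$

Each marginal has the form $up+(1-u)q$, where $p$ is uniform, $q$ is a probability vector, and $u$ is $u_1$ or $u_2'$. For the corresponding radius $\rho$, choose the reference marginal $vp+(1-v)q$ with $v=\max\{u,e^{-\rho}\}$. It is feasible because it dominates $e^{-\rho}p$. The log-sum inequality bounds the divergence in (1) by $\mathrm{kl}(u,v)=J_\rho(u)$. Since $J_{\rho_2}(u_2')\le J_{\rho_2}(u_2)$, the plan $m\gamma$ has $F\le V+o(1)$.

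If $\chi$ agrees with $\phi$, the second term gives overlap at least $u_1|I|/k$. If $\chi$ avoids $S$, then $\gamma_2(S)\le k/n$. ∎

When $f=0$, the node $\chi(1)$ is arbitrary. An asymptotically optimal plan can then be built from one row of each adjacency matrix.

### B.4 Structure of All Nearly Optimal Plans

Write $\pi=m\gamma$ with $|\gamma|=1$. A row is *light* if its $\gamma$-mass is at most $M/k$. A column is *light* if its mass is at most $M/n$, *atomic* if its mass exceeds $k^{-1/2}$, and *medium* otherwise. For large $n$ these column classes are disjoint. Consider four restrictions of $\gamma$.

| Matrix | Rows | Columns | Mass |
|---|---|---|---|
| $X$ | not light | light | $x$ |
| $Y$ | light | medium | $y$ |
| $T$ | light | atomic | $t$ |
| $Z$ | light | light | $z$ |

The light rows have mass $u_1=y+t+z$, and the light columns have mass $u_2=x+z$.

**Lemma B.4.** Consider typical instances of either model with $n\to\infty$, and feasible triples with $\limsup F\le V$. Along a subsequence, $F\to V$, the vector $(m,u_1,u_2)$ converges to a point of $\mathcal M$, and $y-(u_1-u_2)_+\to0$. If the limit has $u_1>u_2$, then also
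$$x,\ t,\ \mathcal E(Y)\to0,\qquad \sum_{i\text{ light}}\Big|\gamma_1(i)-\frac{u_1}k\Big|\to0.\tag{2}$$

*Proof.* Since $F\ge(\tau_1+\tau_2)\psi(m)$ and $V<\tau_1+\tau_2$, the mass $m$ stays in a compact subset of $(0,\infty)$. Pass to a subsequence on which all scalar quantities below converge in $[0,\infty]$.

*The transport cost.* Apply Lemma B.2(i) to $X+Z$ paired with $X+Z$ and with $Y$. Apply Lemma B.2(ii) to $T$ paired with $T$ and with $Y+Z$. All interactions are nonnegative, so
$$2\mathcal E(\gamma)\ge u_2^2+2u_2y+t^2+2t(y+z)+2\mathcal E(Y)-o(1).$$
Using $u_1-u_2=y+t-x$, we obtain
$$2\mathcal E(\gamma)-2c(u_1,u_2)+o(1)\ge\begin{cases}2u_2y,&u_1\le u_2,\\ (t-x)^2+x^2+2ty+2xz+2\mathcal E(Y),&u_1>u_2.\end{cases}\tag{3}$$
The same computation holds for the limiting values, with no error term.

*The penalties.* Let $L$ be the set of light rows, so $\mu(L)\ge1-1/M$. Put $v=\alpha(L)$, and let a superscript $L$ denote conditioning on $L$. The chain rule gives
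$$\rho_1\ge\mathrm{kl}(\mu(L),v)+\mu(L)\,d_{\rm KL}(\mu^L,\alpha^L),\tag{4}$$
$$d_{\rm KL}(\gamma_1,\alpha)\ge\mathrm{kl}(u_1,v)+u_1\,d_{\rm KL}(\gamma_1^L,\alpha^L).\tag{5}$$
By lower semicontinuity, (4) gives $v\ge e^{-\rho_1}$ in the limit. Then (5) gives $\lim d_{\rm KL}(\gamma_1,\alpha)\ge J_{\rho_1}(u_1)$. The same argument applies to the columns.

*Equality.* Substituting these bounds in (1) gives, in the limit,
$$V\ge\lim F\ge\Phi(m,u_1,u_2)\ge V.$$
Thus the limit lies in $\mathcal M$, and the cost and penalty bounds are all tight. For an infinite penalty, tightness holds because both sides of its bound are zero.

If the limit has $u_1\le u_2$, then (3) and $u_2>0$ give $y\to0$. Otherwise (3) gives $x,t,\mathcal E(Y)\to0$, and hence $y\to u_1-u_2$.

In the latter case, Proposition 2.3 gives $0<u_1\le e^{-\rho_1}$. The minimum defining $J_{\rho_1}(u_1)$ is then attained only at $e^{-\rho_1}$. Tightness in (5) forces $v\to e^{-\rho_1}$ and $d_{\rm KL}(\gamma_1^L,\alpha^L)\to0$. Now (4) forces $d_{\rm KL}(\mu^L,\alpha^L)\to0$. Pinsker's inequality gives the last claim in (2). ∎

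### B.5 Proof of Theorem 2.4

Lemma B.3 with $\chi=\phi$ gives $\mathrm{RGW}\le V+o(1)$. It also gives a plan with $F\le V+o(1)$ and overlap at least $\omega_+-o(1)$. Lemma B.4 excludes any subsequential limit of $\mathrm{RGW}$ below $V$ on typical instances.

At most $k/M+\sqrt k$ true pairs lie in a non-light row or an atomic column. True pairs in light columns carry total $\gamma$-mass at most $kM/n$. Therefore
$$\mathrm{ov}(\pi)\le y+M^{-1}+k^{-1/2}+kM/n=y+o(1).$$
If no $\delta$ worked for a given $\eta$, there would be typical instances with $n\to\infty$ and triples with $F\le V+o(1)$ and overlap above $\omega_++\eta$. This contradicts Lemma B.4. ∎

### B.6 Proof of Theorem 2.5

(a) We use the following consequence of [6]. For fixed $\varepsilon>0$ and $q\le(2-\varepsilon)\log_2N$, the graph $G(N,1/2)$ w.h.p. contains an induced copy of an independent $G(q,1/2)$.

Choose a point of $\mathcal M$ attaining $f_\star$. The target restricted to $[n]\setminus S$ is independent of the query and has $(1-o(1))n$ nodes. So w.h.p. it contains the embedding required by Lemma B.3. That lemma gives the plan in the planted model and the bound $\mathrm{RGW}\le V+o(1)$ in the independent model. Lemma B.4 gives the matching lower bound.

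(b) The hypothesis implies $f_\star>0$. So $u_1>u_2$ throughout the compact set $\mathcal M$, and $\omega_->0$. Choose a rational $\varepsilon\in(0,f_\star)$ with $\liminf f_\star k/\log_2n>2+\varepsilon$.

Take typical instances of either model and triples with $F\le V+o(1)$. Pass to the subsequence in Lemma B.4, and let $u_1,u_2$ now denote the limits. Put $f=1-u_2/u_1\ge f_\star$.

Scale down each row of $Y$ whose sum exceeds $u_1/k$ until its sum equals $u_1/k$, and call the result $\hat Y$. By (2), this removes mass $o(1)$. The numbers
$$p_{ij}=k\hat Y_{ij}/u_1$$
have row sums at most one and total sum $(f+o(1))k$.

Independently for each $i$, set $\chi(i)=j$ with probability $p_{ij}$, and otherwise leave $\chi(i)$ undefined. The expected number of violated pairs is at most $(k/u_1)^2\mathcal E(Y)=o(k^2)$. By the Markov and Chebyshev inequalities, some realization has all of the following properties:

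- its domain has size $(f+o(1))k$;
- it violates $o(k^2)$ pairs;
- its number of wrong values is $\sum_{(i,j)\text{ wrong}}p_{ij}+o(k)$.

Its domain is large enough for (P3). Applying (P3) for each small rational $\theta$ gives
$$\sum_{(i,j)\text{ wrong}}p_{ij}=o(k).\tag{6}$$

In the independent model every pair is wrong, so (6) contradicts $f>0$. Hence no such sequence exists, and $\mathrm{RGW}\ge V+\delta$ on all large typical instances, for some $\delta>0$.

In the planted model, (6) and $\hat Y_{ij}\le1/k$ give
$$\mathrm{ov}(\pi)\ge\sum_i\hat Y_{i\phi(i)}\to u_1-u_2\ge\omega_-.$$
The existence of $\delta$ follows by contradiction, as in Section B.5. ∎

## C Proof Details of the Rounding Algorithm

*Proof of Theorem 3.1.* If the theorem failed, there would be typical instances with $n\to\infty$ and triples with $F\le V+o(1)$ and $\phi_2\ne\phi$. Pass to a subsequence as in Section B.6(b), and keep its notation.

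*Wrong initial matches have small weight.* The non-light rows have total weight at most $k/M$. A row whose choice $\phi_0(i)$ is a light column has weight at most $kM/n$. Every other wrong choice is an entry of $T$ or a wrong entry of $Y$. By (2) and (6),
$$\sum_{i:\,\phi_0(i)\ne\phi(i)}w_i=o(k).\tag{7}$$

*The first update is almost exact.* In the definition of $\phi_1(i)$, the candidate $\phi(i)$ has score at most the sum in (7). So $\phi_1(i)$ has score $o(k)$, uniformly in $i$.

Put $p_{i'}=p_{i'\phi(i')}$. Then $p_{i'}\le w_{i'}/u_1$, and $\sum_{i'}p_{i'}=(f+o(1))k$ by (6). Using (7) again,
$$\max_i\sum_{i'}p_{i'}\,\mathbf 1\{D_{ii'}\ne\bar D_{\phi_1(i)\phi(i')}\}=o(k).\tag{8}$$

Fix a small rational $\theta>0$. Suppose that, infinitely often, $\phi_1$ is wrong on a set $G$ of $\lceil\theta k\rceil$ nodes. Form a random set $I$ by including each $i'$ independently with probability $p_{i'}$. Consider the partial map equal to $\phi_1$ on $G$ and to $\phi$ on $I\setminus G$.

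Pairs within $I\setminus G$ are never violated. By (8), the expected number of violated pairs between $G$ and $I\setminus G$ is $o(k^2)$. So some realization has domain size at least $(f-o(1))k$ and at most
$$\binom{|G|}2+o(k^2)<\theta^2k^2$$
violated pairs. This contradicts (P3). Thus $\phi_1$ is wrong at $o(k)$ nodes.

*The second update is exact.* In the definition of $\phi_2(i)$, the candidate $\phi(i)$ has score $o(k)$. Since $f_\star<1$, we have $k>2\log_2n$ for large $n$. By (P4), every other candidate has score at least $k/10-o(k)$. Hence $\phi_2=\phi$ for large $n$, a contradiction. ∎

## D Proof Details of the Three-Variable Problem

### D.1 Proof of Proposition 2.3

We first show $\inf\Phi<\tau_1+\tau_2$. If both penalties are finite, take $u_1=u_2=1$ and a small $m$, and use $\psi'(0+)=-\infty$. Otherwise use $\Phi(1,1,1)=1/2$.

Since $\Phi\ge(\tau_1+\tau_2)\psi(m)$, minimizing sequences keep $m$ in a compact subset of $(0,\infty)$. Lower semicontinuity gives attainment and compactness.

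If $\tau_\ell=\infty$ or $\rho_\ell=0$, finiteness forces $u_\ell\ge e^{-\rho_\ell}$. Otherwise $J_{\rho_\ell}'(0+)=-\infty$ while $c$ is Lipschitz, so a minimizer again has $u_\ell>0$. In particular, $V\ge m^2u_2^2/2>0$.

Finally, $J_\rho$ vanishes on $[e^{-\rho},1]$. The function $c$ is strictly increasing in $u_2$, and strictly increasing in $u_1$ where $u_1>u_2>0$. This gives both upper bounds. ∎

### D.2 Proof of Proposition 4.1

(i) Here $m=1$, and we minimize $c$ over $u_\ell\ge e^{-\rho_\ell}$. Monotonicity gives $u_2=e^{-\rho_2}$. It gives $u_1=e^{-\rho_1}$ if $\rho_1<\rho_2$, and $u_1\le u_2$ otherwise.

(ii) Finiteness of $J_0$ forces $u_1=1$, and Proposition 2.3 gives $u_2\le e^{-\rho_2}$.

(iii) By (i), we may assume $\tau<\infty$. Write $a=e^{-\rho}$, $J=J_\rho$ and $\lambda(u)=\log\frac u{1-u}$. The function $J$ is continuously differentiable on $(0,1)$. For $0<u\le a$,
$$J'(u)=\lambda(u)-\lambda(a),\qquad J(u)=uJ'(u)+\log\frac{1-u}{1-a}.$$

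Suppose a minimizer has $u_1>u_2$. Then $0<u_2<u_1\le a$, and stationarity gives
$$\tau J'(u_1)=-mu_2,\qquad \tau J'(u_2)=-m(u_1-u_2),$$
$$2mc(u_1,u_2)+2\tau\log m+\tau J(u_1)+\tau J(u_2)=0.$$
Substituting the first two equations into the third yields
$$m=\frac{1-a}{\sqrt{(1-u_1)(1-u_2)}}\le\sqrt{\frac{1-a}{1-u_2}}.$$
Put $\Delta=\lambda(u_1)-\lambda(u_2)>0$. Subtracting the first two equations gives $\tau\Delta=m(u_1-2u_2)$. Therefore $u_2<u_1/2<1/2$, and
$$\tau\sqrt{1-u_2}\;\Delta\le\sqrt{1-a}\,(u_1-2u_2).\tag{9}$$

The function $g(u)=\lambda(u)-4.5u$ decreases only on $[1/3,2/3]$, where it loses $1.5-2\log2<0.12$. Also $g(0.1)<g(2/3)$. Hence $g(u_1)\ge g(u_2)$ if $u_2\le0.1$, and $g(u_1)\ge g(u_2)-1.2u_2$ otherwise. In both cases,
$$\Delta\ge\Delta_0:=4.5(u_1-u_2)-1.2u_2,\qquad 0<\Delta_0<4.5.$$
Since $\sqrt{1-u_2}\ge1-0.6u_2$ on $[0,1/2]$,
$$\sqrt{1-u_2}\;\Delta\ge\Delta_0-2.7u_2>4.5(u_1-2u_2).$$
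Together with (9), this forces $\tau<\frac29\sqrt{1-a}$ and proves the first claim.

For the second claim, evaluating $\Phi$ at $(\sqrt{1-a},1,0)$ gives
$$V/\tau\le2(1-\sqrt{1-a})<2a.$$
Suppose there are minimizers with $u_1\le u_2$ along a sequence $\tau\to0$. The bound $\psi(m)\le1-\sqrt{1-a}$ keeps $m$ in a compact subset of $(0,\infty)$. The bound $m^2u_2^2/2\le2\tau$ then gives $u_1,u_2\to0$. Consequently
$$\liminf\frac V\tau\ge\min_{m>0}\Big\{2\psi(m)+2m\log\frac1{1-a}\Big\}=2a,$$
a contradiction. So for small $\tau$ every minimizer has $u_1>u_2$, and compactness gives $f_\star>0$. ∎
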